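\documentclass[12pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round, authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rh}{\widehat{R}}
\allowdisplaybreaks

\title{Exact time-uniform conformal prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction can cover a new observation with probability exactly $1-\alpha$ when the sample size is fixed. We show that this equality can be kept when the model is trained online by an arbitrary algorithm and the analyst stops at a time chosen from the data. We characterize all procedures whose coverage equals $1-\alpha$ at every stopping time: each update must be antisymmetric in the test point and the newest observation. We then construct such a procedure around any online learner, using only exchangeability. For IID data and a chosen sample size $N$, its randomized sets follow the sublevel sets of a recently trained model from time $N$ onward, and their conditional coverage has variance $O(1/N)$ at all times. If the learner converges, the variance can be made $(1+o(1))\alpha(1-\alpha)/N$, as for split conformal prediction with $N$ calibration points and the limiting model given in advance. A finite-sample lower bound shows that both results are optimal among exact procedures.
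\end{abstract}

\section{Introduction}\label{sec:intro}

Predictive models are often trained on a stream, and the decision to stop and deploy is made by looking at the results so far. Conformal prediction \citep{vovk2005} is the standard way to attach a distribution-free guarantee to such a black box. From observations $Z_1,\dots,Z_n$ that are exchangeable with a test point $Z$, it builds a set $\widehat C_n$ with $\Pp(Z\in\widehat C_n)\ge1-\alpha$, and a little randomization turns this into an equality. The equality matters because every bit of overcoverage is paid for in size. It requires, however, that $n$ be fixed. The split method \citep{papadopoulos2002} also requires that the model be frozen during calibration.

Existing sequential methods give up the equality. \citet{sk2026} posed the problem of time-uniform conformal (TUC) prediction, which asks for coverage at data-dependent times while the model is updated online. Their sets use inflated sample quantiles, which add a margin of order at least $t^{-1/2}$ to the coverage at time $t$.\footnote{We do not use their TUC theorems. The proofs pass from $\E\max_t w_t\Delta_t\le0$ to $\E\max_t\Delta_t\le0$ for unequal weights $w_t>0$, which is not valid in general.} Time-uniform PAC methods based on confidence sequences also add a margin \citep{howard2022,avelin2023,xu2024,hultberg2026}. Rolling conformal prediction \citep{cheng2026} allows an arbitrary online learner and exchangeable data. Its guarantee at a fixed time is $1-2\alpha$, and the factor two is tight for that method without further assumptions. Adaptive conformal inference \citep{gibbs2021} controls a long-run average. Smoothed online conformal prediction has independent errors \citep{vovk2005}, so it remains exact if stopping depends only on past errors. This does not cover an analyst who looks at the width of the set. To our knowledge, the only known way to keep the equality for that analyst is to stop updating the set.

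In this paper we keep the equality and continue to update. Describe a possibly randomized prediction set by its inclusion probabilities $\phi:\mathcal Z\to[0,1]$. The reported set is $\widehat C=\{z:\xi<\phi(z)\}$, where $\xi$ is a uniform variable drawn at prediction time. A \emph{procedure} is a sequence of measurable functions $\phi_t(z)=\phi_t(z;Z_1,\dots,Z_t)$, $t\ge0$. The exact TUC goal is
\begin{equation}\label{eq:goal}\tag{ETUC}
\Pp(Z\in\widehat C_T)=\E\,\phi_T(Z)=1-\alpha
\end{equation}
for every IID law and every finite stopping time $T$. The stopping rule may use all the data seen so far, and it may be tailored to the true distribution.

This goal has a simple algebraic form. Given the first $t-1$ observations, define the increment
\[
a_t(z,w)=\phi_t(z;Z_1,\dots,Z_{t-1},w)-\phi_{t-1}(z;Z_1,\dots,Z_{t-1}).
\]
Call it \emph{antisymmetric} if $a_t(z,w)=-a_t(w,z)$ for all $z,w$ and all histories. Write $M_t=\int\phi_t\,d\mu$ for the conditional coverage when the data are IID from $\mu$.

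\begin{proposition}\label{prop:char}
\begin{enumerate}[label=(\roman*)]
\item Suppose $a_t$ is antisymmetric for every $t>s$. If $Z,Z_1,Z_2,\dots$ are exchangeable and $T\ge s$ is a finite stopping time, then $\E\phi_T(Z)=\E\phi_T(Z_{T+1})=\E\phi_s(Z)$. For IID data, $(M_t)_{t\ge s}$ is a martingale.
\item A procedure satisfies \eqref{eq:goal} if and only if $\phi_0\equiv1-\alpha$ and every $a_t$ is antisymmetric.
\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{pf:char}.
\end{proof}

Here is the simplest useful antisymmetric update. Let $R$ be any real-valued transformation (non-conformity score) computed before $Z_t$ arrives, and set
\begin{equation}\label{eq:simple}
\widehat C_t=\begin{cases}
\widehat C_{t-1}\cup\{z:R(z)<R(Z_t)\}&\text{if }Z_t\in\widehat C_{t-1},\\
\widehat C_{t-1}\cap\{z:R(z)\le R(Z_t)\}&\text{if }Z_t\notin\widehat C_{t-1}.
\end{cases}
\end{equation}
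In words, $z$ takes over the membership of $Z_t$ whenever the two are out of order according to $R$. The transformation may change arbitrarily from step to step, and expected coverage does not move. The set grows after a success and shrinks after a miss, which is the reverse of adaptive conformal inference. This direction is forced. If $z$ and $w$ both lie in $\widehat C_{t-1}$, then $a_t(z,w)$ and $a_t(w,z)$ are both nonpositive, so both vanish. The same holds, with signs reversed, if both lie outside.

The difficulty is that a martingale cannot correct its own errors. Every update adds variance to $M_t$ permanently, and the learner changes infinitely often. Our main result, Theorem~\ref{thm:main}, shows that \emph{every} learner can nevertheless be followed forever with total variance $O(1/N)$. For convergent learners the leading constant is that of split conformal prediction with $N$ calibration points. At that precision, optional stopping and online training therefore cost nothing to first order. Theorem~\ref{thm:lower} gives matching lower bounds.

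Several ingredients have precedents. Proposition~\ref{prop:char} is a counterpart of the necessity of martingales in anytime-valid testing \citep{ramdas2020} and of the universality of conformal prediction at a fixed time \citep{vovk2005,tibshirani2026}. Its first part uses the zero mean of an antisymmetric function of an exchangeable pair, as in \citet{stein1986}. Trading inclusion probability between two units recalls the pivotal sampling method of \citet{deville1998}. Rolling conformal prediction uses the same comparisons of $R(z)$ with $R(Z_t)$ as \eqref{eq:simple}, but combines them by counting.

\paragraph{Notation and assumptions} The space $\mathcal Z$ is standard Borel, and stopping times refer to $\F_t=\sigma(Z_1,\dots,Z_t)$. A \emph{learner} is any measurable rule that produces a transformation $\Rh_t$ from $Z_1,\dots,Z_t$. Our coverage guarantees need only exchangeability and allow ties. For statements about variance, distance and size, the data are IID from $\mu$, and each transformation $R$ has a continuous distribution function $F_R$ under $\mu$. Its \emph{rank} $U_R=F_R\circ R$ is then uniform on $[0,1]$. We write $\mu(f)=\int f\,d\mu$, take all norms with respect to $\mu$, and use $C$ for absolute constants. The precision of a procedure is measured by
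\[
V=\sup_{t\ge0}\E\,(M_t-(1-\alpha))^2 .
\]

\paragraph{Organization} Section~\ref{sec:split} develops two exact updates for a fixed transformation. Section~\ref{sec:online} combines them with an online learner. Section~\ref{sec:size} gives an oracle inequality and the lower bounds, and Section~\ref{sec:disc} discusses limitations. Proofs are in Appendix~\ref{sec:proofs}.

\section{Split exact time-uniform conformal prediction}\label{sec:split}

Fix a transformation $R$ and write $U=U_R$. We measure how far $\phi$ is from a sublevel set of $R$ in two ways:
\begin{align*}
D(\phi;R)&=\big\|\phi-\one\{U\le\mu(\phi)\}\big\|_1,\\
\Phi(\phi;R)&=\iint\phi(z)(1-\phi(w))\one\{R(w)<R(z)\}\,d\mu(z)\,d\mu(w).
\end{align*}
The first is the distance to the sublevel set with the same coverage. The second, which we call the \emph{disorder}, is the mass of pairs in which a worse point is included and a better one is excluded. Lemma~\ref{lem:static} shows that $D\le2\sqrt\Phi$.

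An exact procedure must start from $\phi\equiv1-\alpha$. Algorithm~\ref{alg:ramp} moves from there toward a rough guess $B$ of the right set. Its increments are $\gamma\{\one_B(z)-\one_B(w)\}$, with $\gamma$ and $B$ determined by the past, so they are antisymmetric.

\begin{algorithm}[ht]
\caption{Initial calibration}\label{alg:ramp}
\begin{algorithmic}[1]
\Require Transformation $R$; level $1-\alpha$; integers $n\ge m\ge8$.
\State Observe $m$ points, reporting $\phi\equiv1-\alpha$. Let $\widehat q$ be the $\lceil(1-\alpha)m\rceil$-th smallest of their $R$-values, and let $B=\{z:R(z)\le\widehat q\}$.
\State Set $x=y=1-\alpha$.
\For{each of the next $n$ observations $Z_t$}
\State Set $\gamma=\min\{1/n,\,1-x,\,y\}$.
\State If $Z_t\in B$, decrease $y$ by $\gamma$. Otherwise increase $x$ by $\gamma$.
\State Report $\phi_t=x\one_B+y\one_{B^c}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ramp}
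The final output $\phi$ of Algorithm~\ref{alg:ramp} satisfies
\[
\E\,(\mu(\phi)-(1-\alpha))^2\le\frac{\alpha(1-\alpha)+1/m}{n},\qquad \E\,\Phi(\phi;R)\le\frac4{\sqrt m}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{pf:ramp}.
\end{proof}

The second update removes disorder. For $\gamma\in[0,1]$, the \emph{sorting step} on observing $w$ replaces $\phi$ by
\begin{equation}\label{eq:sort}
\begin{split}
\phi'(z)=\phi(z)&+\gamma\,(1-\phi(z))\,\phi(w)\,\one\{R(z)<R(w)\}\\
&-\gamma\,\phi(z)\,(1-\phi(w))\,\one\{R(z)>R(w)\}.
\end{split}
\end{equation}
The increment is antisymmetric, and $\phi'$ takes values in $[0,1]$. For an indicator $\phi$ and $\gamma=1$, this is \eqref{eq:simple}.

Lemma~\ref{lem:step} shows that \eqref{eq:simple} obeys a conservation law: the variance added to the coverage equals the expected disorder removed. That is too expensive, since one large change of model would add variance of order one. With step size $\gamma$, however, the variance added is at most $2\gamma$ times the disorder removed. We therefore take small steps while the disorder is large, and full steps once it is small. A \emph{sorting epoch} of length $m\ge8$ applies \eqref{eq:sort} to $m$ new observations, with
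\begin{equation}\label{eq:schedule}
\gamma_s=\min\Big\{1,\ \frac1m\exp\Big(\frac{m}{m-s+1}\Big)\Big\},\qquad s=1,\dots,m.
\end{equation}
Let $\omega(r)=r\log^2(e^2/r)$ for $r\in(0,1]$, with $\omega(0)=0$ and $\omega(r)=4$ for $r>1$. This function is nondecreasing and concave.

\begin{theorem}\label{thm:sort}
Let $\phi_0,\dots,\phi_m$ be the iterates of a sorting epoch. The pair $(\phi_0,R)$ may depend on earlier data. If $\E\Phi(\phi_0;R)\le r^2$, then $\E\Phi(\phi_s;R)\le r^2$ for all $s$, and
\[
\E\,\Phi(\phi_m;R)\le\Big(\frac{5\log m}{m}\Big)^2,\qquad
\E\,(\mu(\phi_m)-\mu(\phi_0))^2\le\frac{C\,\omega(r)}{m}.
\]
\end{theorem}
\begin{proof}
The proof is in Section~\ref{pf:sort}. The key fact is that a step removes expected disorder at least $0.9\gamma\Phi^{3/2}$, whatever the shape of $\phi$.
\end{proof}

Thus any set can be turned into a near-sublevel set of any transformation, at a variance cost of $O(1/m)$ and with exact coverage at every intermediate step. The cost is $o(1/m)$ if the initial disorder is small.

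\section{Online exact time-uniform conformal prediction}\label{sec:online}

We now let the transformation change. Like \citet{sk2026}, we use geometric epochs. We do not recalibrate in each epoch, however. We carry the existing set over and sort it according to the new model.

Choose $N\in\mathbb N$ and $\eta\in(0,1/5]$ with $\eta N\ge8$, and let $m=\lceil\eta N\rceil$. Define checkpoints by
\[
t_0=N-m,\qquad t_1=N,\qquad t_{k+1}=t_k+\lceil\eta t_k\rceil\quad(k\ge1).
\]
Let $m_k=t_{k+1}-t_k$. Write $R^{(k)}=\Rh_{t_k}$ for $k\ge0$, and $R^{(-1)}=\Rh_m$.

\begin{algorithm}[ht]
\caption{Online exact TUC prediction}\label{alg:online}
\begin{algorithmic}[1]
\Require Any learner $(\Rh_t)$, trained on the whole stream; level $1-\alpha$; $N$; $\eta$.
\State For $t\le m$, report $\phi_t\equiv1-\alpha$.
\State For $m<t\le t_0$, run Algorithm~\ref{alg:ramp} with $R=R^{(-1)}$ and $n=N-3m$.
\For{$k=0,1,2,\dots$}
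\State For $t_k<t\le t_{k+1}$, run a sorting epoch with $R=R^{(k)}$, starting from $\phi_{t_k}$.
\EndFor
\end{algorithmic}
\end{algorithm}

No observation is withheld from the learner, and the transformation in use at a time $t\ge N$ was trained on at least $(1-2\eta)t$ points. We measure the change between two transformations through their ranks:
\[
\rho(R,R')=\min\big\{\|U_R-U_{R'}\|_1^{1/2},\ \|U_R-U_{R'}\|_\infty\big\}\le1 .
\]
For example, if $\|R-R'\|_\infty\le d$ and $R(Z)$ has density at most $b$, then $\rho(R,R')\le2bd$. Put
\[
r_k=\{\E\,\rho(R^{(k-1)},R^{(k)})^2\}^{1/2},\qquad \varepsilon_k=\frac{5\log m_k}{m_k}.
\]
The algorithm does not need to know $r_k$.

\begin{theorem}\label{thm:main}
For every learner, Algorithm~\ref{alg:online} has the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every exchangeable stream and every finite stopping time $T$,
\[
\Pp(Z\in\widehat C_T)=\Pp(Z_{T+1}\in\widehat C_T)=1-\alpha .
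\]
\item For IID data,
\[
V\le\frac{\alpha(1-\alpha)+1/m}{N-3m}+C\sum_{k\ge0}\frac{\omega(r_k+m^{-1/4})}{m_k}.
\]
In particular, $V\le C/(\eta^2N)$.
\item For IID data, $\{\E D(\phi_{t_{k+1}};R^{(k)})^2\}^{1/2}\le2\varepsilon_k$ for all $k\ge0$. For $k\ge1$ and $t_k\le t\le t_{k+1}$,
\[
\{\E D(\phi_t;R^{(k)})^2\}^{1/2}\le2(r_k+\varepsilon_{k-1}).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sharp}
Suppose $\Rh_t(Z)\to R^*(Z)$ in probability for a fixed transformation $R^*$, and let $C^*=\{U_{R^*}\le1-\alpha\}$. There is a sequence $\eta_N\to0$ for which, as $N\to\infty$,
\[
NV\to\alpha(1-\alpha)\qquad\text{and}\qquad\sup_{t\ge N}\E\|\phi_t-\one_{C^*}\|_1\to0 .
\]
If $\E\|U_{\Rh_t}-U_{R^*}\|_1$ decays at any polynomial rate, one can take $\eta_N=1/\log N$.
\end{corollary}
\begin{proof}
Both results are proved in Section~\ref{pf:main}.
\end{proof}

By part (c), at each checkpoint from $N$ onward the set is within $O(\log m_k/m_k)$ of a sublevel set of the model just used, however erratic the learner is. By Doob's inequality, $\E\sup_t(M_t-(1-\alpha))^2\le4V$. Hence coverage is at least $1-\alpha-2\sqrt V$ even at random times that look into the future, which the formulation of \citet{sk2026} also allows.

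If the learner moves slowly, both the epochs and the randomization can be dropped. The next result concerns the plain rule \eqref{eq:simple}, applied with the newest model at every step.

\begin{theorem}\label{thm:plain}
Fix $\ell<N$. Report $\mathcal Z$ before time $N$. At time $N$, report the split conformal set with transformation $\Rh_\ell$ and calibration points $Z_{\ell+1},\dots,Z_N$. For $t>N$, apply \eqref{eq:simple} with $R=\Rh_{t-1}$. For exchangeable data, $\Pp(Z\in\widehat C_T)\ge1-\alpha$ at every finite stopping time $T$, and $\Pp(Z\in\widehat C_T)=\Pp(Z\in\widehat C_N)$ if $T\ge N$. For IID data,
\[
W:=\sup_{t\ge N}\E(M_t-M_N)^2\le2\,\E\rho(\Rh_\ell,\Rh_N)^2+3\sum_{t>N}\E\rho(\Rh_{t-1},\Rh_t)^{3/2},
\]
and $\sum_{t\ge N}\E D(\one_{\widehat C_t};\Rh_t)^3\le5W$.
\end{theorem}
\begin{proof}
See Section~\ref{pf:plain}.
\end{proof}

For instance, if each observation changes the ranks by $O(1/t)$ uniformly, the series bounding $W$ is $O(N^{-1/2})$.

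\paragraph{Practical considerations.} Evaluating $\phi_t(z)$ means replaying the updates at $z$. This requires the checkpoint models and two numbers per observation, namely $R^{(k)}(Z_s)$ and $\phi_{s-1}(Z_s)$. Raw data need not be kept. Algorithm~\ref{alg:ramp} can leave a small inclusion probability far outside $B$. On an unbounded domain one may prefer to replace it by an ordinary split conformal set, reporting $\mathcal Z$ until that set is ready. The sorting steps then preserve the coverage of that set exactly, as in Theorem~\ref{thm:plain}.

\section{Oracle inequalities and lower bounds}\label{sec:size}

Let $L$ be a measure of size, and write $L(\phi)=\int\phi\,dL$. We compare with $C^*=\{U_{R^*}\le1-\alpha\}$ under the following condition.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{as:size} $L$ has density $\lambda(U_{R^*})$ with respect to $\mu$, where $\lambda:[0,1]\to[0,\infty)$ is nondecreasing and $K$-Lipschitz.
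\end{enumerate}
Under \ref{as:size}, $C^*$ is a smallest set with coverage $1-\alpha$. The main example is Lebesgue measure on a bounded domain, with $R^*=-f$ for the density $f$ of $Z$. The condition then holds if $f$ is bounded away from zero and $f(Z)$ has a Lipschitz quantile function.

\begin{theorem}\label{thm:size}
Assume \ref{as:size}, and let $r_k^*=\{\E\rho(R^{(k)},R^*)^2\}^{1/2}$. For $k\ge1$ and $t_k\le t\le t_{k+1}$, Algorithm~\ref{alg:online} satisfies
\[
0\le\E L(\phi_t)-L(C^*)\le K\Big\{\frac V2+(r_k^*+r_k+\varepsilon_{k-1})^2\Big\}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{pf:size}.
\end{proof}

Exactness cancels the first-order term, so the bound is quadratic in the learning error. If $r_k^*+r_k=O(N^{-1/2})$ uniformly in $k\ge1$ and $\eta$ is fixed, the excess size is $O(1/N)$ at every $t\ge N$. In contrast, the same proof shows that a method whose mean coverage is $1-\alpha+u$ has excess size at least $\lambda(1-\alpha)\,u$. For the inflated-quantile methods of Section~\ref{sec:intro}, this is of order at least $N^{-1/2}$ at time $N$.

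We next show that the variance in Theorem~\ref{thm:main} cannot be avoided. The following bounds hold for each distribution separately, so they apply even to a procedure designed with knowledge of $\mu$.

\begin{theorem}\label{thm:lower}
Let $(\phi_t)$ be any procedure satisfying \eqref{eq:goal}. For every $\mu$ and all $0\le s<t$,
\begin{equation}\label{eq:speed}
\E(M_t-M_s)^2\ge\frac{\E\big\|\E[\phi_t\mid\F_s]-\phi_s\big\|_2^2}{t-s}.
\end{equation}
In particular:
\begin{enumerate}[label=(\alph*)]
\item If $\E\|\phi_N-\one_A\|_1\le\epsilon$ for a fixed set $A$ with $\mu(A)=1-\alpha$, then
\[
NV\ge\big(\sqrt{\alpha(1-\alpha)}-\sqrt\epsilon\,\big)_+^2 .
\]
\item If $\E\|\phi_{t_k}-\one_{A_k}\|_1\le\epsilon$ for fixed sets $A_k$ and all $k\ge1$, then
\[
V\ge\sum_{k\ge1}\frac{\big(\sqrt{\mu(A_k\triangle A_{k+1})}-2\sqrt\epsilon\,\big)_+^2}{m_k}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
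See Section~\ref{pf:lower}.
\end{proof}

Part (a) shows that the constant in Corollary~\ref{cor:sharp} is optimal. For part (b), consider a learner that alternates between $R$ and $-R$ at the checkpoints, and let $\alpha'=\min\{\alpha,1-\alpha\}$. Its successive sublevel sets of coverage $1-\alpha$ differ by mass $2\alpha'$. Also, $m_k\le9\eta t_k/8$ gives $\sum_{k\ge1}1/m_k\ge3/(4\eta^2N)$. Any exact procedure that follows these sets with $\epsilon\le\alpha'/8$ therefore has
\[
V\ge\frac{3\alpha'}{8\eta^2N}.
\]
So for fixed $\alpha$, the bound $C/(\eta^2N)$ has the optimal order in both $\eta$ and $N$.

Inequality \eqref{eq:speed} also explains the role of $N$. Taking $s=0$ gives
\[
\|\E\phi_t-(1-\alpha)\|_2^2\le tV\qquad\text{for all }t.
\]
An exact procedure with $V$ of order $1/N$ must therefore be nearly uninformative at times $t\ll N$. Since the variance of a martingale never decreases, an exact procedure that is informative at some time cannot have $M_t\to1-\alpha$. Choosing $N$ fixes the trade between an early start and final precision.

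\section{Discussion}\label{sec:disc}

We have characterized the prediction procedures that are exact at every stopping time, and constructed one that follows an arbitrary online learner with optimal precision. The coverage guarantee needs neither independence nor stability of the learner. The construction also extends to groups. If each increment is multiplied by the indicator that $z$ and $w$ belong to the same one of finitely many fixed groups, it stays antisymmetric. The proof of Proposition~\ref{prop:char} then gives exact coverage within each group, although we have not analyzed the efficiency of this variant.

Our results have limitations. The precision is fixed by $N$ and does not improve afterward, as is unavoidable under exactness. Algorithm~\ref{alg:online} is randomized, and our analysis of the non-randomized rule needs a slowly moving learner. We do not know whether the logarithm in $\omega$ can be removed. Storage grows linearly in $t$, and we have not studied the methods empirically. Non-randomized, low-memory versions with the same precision are natural next steps.

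\appendix
\section{Proofs of the main results}\label{sec:proofs}

Throughout, $p=1-\alpha$.

\subsection{Proof of Proposition~\ref{prop:char}}\label{pf:char}

(i) For $n\ge s$,
\[
\phi_{T\wedge n}(Z)-\phi_s(Z)=\sum_{t=s+1}^n\one\{T\ge t\}\,a_t(Z,Z_t).
\]
The indicator and the function $a_t$ depend only on $Z_1,\dots,Z_{t-1}$. Exchanging $Z$ and $Z_t$ preserves the joint law and reverses the sign of the $t$-th term, so that term has mean zero. Bounded convergence gives $\E\phi_T(Z)=\E\phi_s(Z)$.

The vectors $(Z_1,\dots,Z_t,Z)$ and $(Z_1,\dots,Z_t,Z_{t+1})$ have the same law. Splitting on the events $\{T=t\}$ gives $\E\phi_T(Z_{T+1})=\E\phi_T(Z)$. For IID data, $M_t-M_{t-1}=\int a_t(z,Z_t)\,d\mu(z)$ has conditional mean $\iint a_t\,d\mu\,d\mu=0$.

(ii) Sufficiency follows from (i). For necessity, $T=0$ and $\mu=\delta_z$ give $\phi_0(z)=p$. Now fix $t\ge1$ and a history $h=(z_1,\dots,z_{t-1})$, and let $a$ be the increment at $h$. Let $\mu$ put positive mass on every entry of $h$. Apply \eqref{eq:goal} to the stopping times $t-1$ and $t-1+\one\{(Z_1,\dots,Z_{t-1})=h\}$, and subtract. This gives
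\[
\iint a\,d\mu\,d\mu=0 .
\]
Any distribution is a total variation limit of such $\mu$, so the identity holds for all $\mu$. Taking $\mu=\delta_z$ gives $a(z,z)=0$. Taking $\mu=(\delta_z+\delta_w)/2$ then gives $a(z,w)+a(w,z)=0$. \qed

\subsection{Two lemmas on disorder}

Since $U=U_R$ is uniform and is a nondecreasing function of $R$, the two functions order $\mu\otimes\mu$-almost every pair in the same way, without ties.

\begin{lemma}\label{lem:static}
Let $M=\mu(\phi)$ and $\Phi=\Phi(\phi;R)$. Then $\Phi=\mu(\phi U)-M^2/2$, and for $x\in[0,1]$,
\begin{equation}\label{eq:identity}
\int\big|\phi-\one\{U\le x\}\big|\,|U-x|\,d\mu=\Phi+\tfrac12(M-x)^2 .
\end{equation}
Moreover, $D(\phi;R)\le2\sqrt\Phi$, and for any other transformation $R'$,
\begin{equation}\label{eq:change}
\sqrt{\Phi(\phi;R')}\le\sqrt{\Phi(\phi;R)}+\rho(R,R').
\end{equation}
\end{lemma}
\begin{proof}
The first formula follows from $\mu\{w:U(w)<U(z)\}=U(z)$ and the symmetry of $\phi(z)\phi(w)$. The integrand in \eqref{eq:identity} equals $(\phi-\one\{U\le x\})(U-x)$. Its integral is $\mu(\phi U)-xM+x^2/2$, which proves \eqref{eq:identity}.

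Take $x=M$ and write $D=D(\phi;R)$. The function $|\phi-\one\{U\le M\}|$ is at most one and has integral $D/2$ on each side of $U=M$. Since $U$ is uniform, each side contributes at least $(D/2)^2/2$ to \eqref{eq:identity}. Hence $\Phi\ge D^2/4$.

Let $U'=U_{R'}$. The first formula gives $\Phi(\phi;R')-\Phi=\mu(\phi(U'-U))$, which is at most $\|U'-U\|_1$. Next let $\epsilon=\|U'-U\|_\infty$ and $\psi=\one\{U\le M\}$. Then
\[
\mu((\phi-\psi)(U'-U))\le D\epsilon\le2\epsilon\sqrt\Phi .
\]
Since $\Phi(\psi;R)=0$, applying \eqref{eq:identity} to $\psi$ and $R'$ gives
\[
\mu(\psi(U'-U))=\Phi(\psi;R')\le\int|U'-M|\,\one\{|U'-M|\le\epsilon\}\,d\mu\le\epsilon^2 .
\]
So $\Phi(\phi;R')\le(\sqrt\Phi+\epsilon)^2$. Together with the $L^1$ bound, this proves \eqref{eq:change}.
\end{proof}

\begin{lemma}\label{lem:step}
Fix $\phi$, $R$ and $\gamma$, and let $\phi'$ be given by \eqref{eq:sort} with $w\sim\mu$. Put $\Phi=\Phi(\phi;R)$, $\Delta=\mu(\phi')-\mu(\phi)$ and
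\[
J=\iint\phi(z)(1-\phi(w))\,(U(z)-U(w))_+\,d\mu(z)\,d\mu(w).
\]
Then
\[
\E\Phi(\phi';R)=\Phi-\gamma J-\tfrac12\E\Delta^2,\qquad
\E\Delta^2\le2\gamma^2J,\qquad J\ge0.9\,\Phi^{3/2}.
\]
If $\phi$ is an indicator and $\gamma=1$, then $\E\Delta^2=2J=\Phi-\E\Phi(\phi';R)$.
\end{lemma}
\begin{proof}
Multiply \eqref{eq:sort} by $U(z)$ and integrate over $z$ and $w$. Interchanging the names of the variables in one of the two terms gives $\E\mu(\phi'U)=\mu(\phi U)-\gamma J$. Antisymmetry gives $\E\Delta=0$. The first claim now follows from $\Phi=\mu(\phi U)-M^2/2$, where $M=\mu(\phi)$.

Define $G(u)=\mu(\phi\one\{U>u\})$ and $H(u)=\mu((1-\phi)\one\{U\le u\})$. Writing $(U(z)-U(w))_+=\int_0^1\one\{U(w)\le u<U(z)\}\,du$ shows that $J=\int_0^1GH\,du$. Also
\[
\Delta=\gamma\big\{\phi(w)H(U(w))-(1-\phi(w))G(U(w))\big\}.
\]
By convexity of the square,
\[
\E\Delta^2\le\gamma^2\mu\big(\phi H(U)^2+(1-\phi)G(U)^2\big),
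\]
with equality if $\phi$ is an indicator. Expand $H^2$ as an integral over two points, order them, and integrate last over the middle one of the three points. Doing the same for $G^2$ gives
\begin{align*}
\mu(\phi H(U)^2)&=2\mu\big((1-\phi)G(U)H(U)\big),\\
\mu((1-\phi)G(U)^2)&=2\mu\big(\phi\,G(U)H(U)\big).
\end{align*}
The sum is $2J$. This proves the second claim and the statement about indicators.

For the third claim, note that $H(u)-G(u)=u-M$. With $g=\min\{G,H\}$, we therefore have $GH=g^2+g|u-M|$. By \eqref{eq:identity},
\[
\int_0^1g\,du=\int_0^MH\,du+\int_M^1G\,du=\Phi .
\]
For any $b\ge0$, we have $g^2+g|u-M|\ge bg-(b-|u-M|)_+^2/4$. Integrating gives $J\ge b\Phi-b^3/6$. The choice $b=\sqrt{2\Phi}$ yields $J\ge(2\sqrt2/3)\Phi^{3/2}\ge0.9\,\Phi^{3/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ramp}}\label{pf:ramp}

Let $j=\lceil pm\rceil$. Then $\beta=\mu(B)$ has the $\mathrm{Beta}(j,m+1-j)$ distribution. Its mean is within $1/(m+1)$ of $p$, and its variance is at most $1/(4(m+2))$. Hence
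\[
\E(\beta-p)^2\le1/m,\qquad \E\beta(1-\beta)\le\alpha(1-\alpha)+1/m .
\]
Each of the $n$ martingale increments of the coverage equals $\gamma(\beta-\one_B(Z_t))$ and has conditional variance at most $\beta(1-\beta)/n^2$. This proves the first bound. It also gives $\E(M-p)^2\le1/(4n)$, where $M=\mu(\phi)$.

Both $1-x$ and $y$ are nonnegative and nonincreasing, and their sum starts at one. If all $n$ steps have $\gamma=1/n$, the sum ends at zero. Otherwise one of them is below $1/n$ at some step and stays there. In either case $\min\{1-x,y\}<1/n$ at the end. Since $M-\beta=(1-\beta)y-\beta(1-x)$,
\[
\|\phi-\one_B\|_1=(1-\beta)y+\beta(1-x)\le|M-\beta|+2/n .
\]
Up to a null set, $B=\{U\le\beta\}$. Applying \eqref{eq:identity} at the level $\beta$ gives $\Phi(\phi;R)\le\|\phi-\one_B\|_1$. Thus
\[
\E\Phi(\phi;R)\le\frac1{2\sqrt n}+\frac1{\sqrt m}+\frac2n\le\frac4{\sqrt m}.\qed
\]

\subsection{Proof of Theorem~\ref{thm:sort}}\label{pf:sort}

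Let $v_s=\E\Phi(\phi_s;R)$, $\Delta_s=\mu(\phi_s)-\mu(\phi_{s-1})$ and $\Gamma_s=\gamma_1+\dots+\gamma_s$. Apply Lemma~\ref{lem:step} conditionally on the past, and then Jensen's inequality. This gives
\begin{equation}\label{eq:rec}
v_{s-1}-v_s\ge0.9\,\gamma_sv_{s-1}^{3/2},\qquad \E\Delta_s^2\le2\gamma_s(v_{s-1}-v_s).
\end{equation}
In particular, $v_s$ is nonincreasing. While $v_s>0$, convexity of $v\mapsto v^{-1/2}$ gives $v_s^{-1/2}\ge v_{s-1}^{-1/2}+0.45\gamma_s$. Hence
\begin{equation}\label{eq:decay}
v_s\le\min\{r^2,\ 5/\Gamma_s^2\}.
\end{equation}
The last $\lfloor m/\log m\rfloor\ge m/(2\log m)$ steps have $\gamma_s=1$. So $v_m\le20(\log m/m)^2$, which proves the bound on the final disorder.

For the variance, let $s(u)$ be the number of steps with $\gamma_s\le u$. The step sizes are nondecreasing and the $\Delta_s$ are martingale increments. So \eqref{eq:rec} gives
\[
\E(\mu(\phi_m)-\mu(\phi_0))^2\le2\int_0^1\sum_{s:\gamma_s>u}(v_{s-1}-v_s)\,du\le2\int_0^1v_{s(u)}\,du .
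\]
Fix $u\in[e^2/m,1)$ and put $Y=\log(mu)\in[2,\log m)$. Every integer $j\in[m/Y,\,m/(Y-1))$ corresponds to a step $s=m-j+1$ with $\gamma_s\in(u/e,u]$. This interval has length at least $m/Y^2\ge1$, so it contains at least $m/(2Y^2)$ integers. Therefore
\[
\Gamma_{s(u)}\ge\frac{mu}{2e\log^2(mu)} .
\]
Insert this in \eqref{eq:decay} and substitute $x=mu$. For every $x_0\ge e^2$,
\[
\int_0^1v_{s(u)}\,du\le\frac1m\Big\{x_0r^2+C\int_{x_0}^\infty\frac{\log^4x}{x^2}\,dx\Big\}
\le\frac Cm\Big\{x_0r^2+\frac{\log^4x_0}{x_0}\Big\}.
\]
We may assume $0<r\le1$, since $\Phi\le1$ always and the case $r=0$ follows from \eqref{eq:rec}. Put $l=\log(e^2/r)$ and $x_0=e^2l^2/r$. Then $\log x_0\le3l$, and the right side is at most $Crl^2/m=C\omega(r)/m$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp}}\label{pf:main}

Since $m\le9\eta N/8\le9N/40$, we have $n=N-3m\ge m$, so Algorithm~\ref{alg:ramp} applies. Every increment of Algorithm~\ref{alg:online} is antisymmetric, and $\phi_0\equiv p$. Part (a) follows from Proposition~\ref{prop:char}.

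Theorem~\ref{thm:ramp}, applied conditionally on $\F_m$, and Theorem~\ref{thm:sort} give
\[
\{\E\Phi(\phi_{t_k};R^{(k-1)})\}^{1/2}\le\varepsilon_{k-1}\qquad(k\ge0),
\]
where we set $\varepsilon_{-1}=2m^{-1/4}$. By \eqref{eq:change} and Minkowski's inequality, the disorder at the start of epoch $k$ satisfies $\{\E\Phi(\phi_{t_k};R^{(k)})\}^{1/2}\le r_k+\varepsilon_{k-1}$. Theorem~\ref{thm:sort} then gives
\begin{equation}\label{eq:track}
\{\E\Phi(\phi_t;R^{(k)})\}^{1/2}\le r_k+\varepsilon_{k-1}\qquad(t_k\le t\le t_{k+1}).
\end{equation}
Together with $D\le2\sqrt\Phi$, these bounds prove (c).

Epoch $k$ adds variance at most $C\omega(r_k+\varepsilon_{k-1})/m_k$. We have $\varepsilon_{k-1}\le Cm^{-1/4}$, and $\omega(bx)\le b\,\omega(x)$ for $b\ge1$ by concavity. Martingale increments are orthogonal, so adding the variance from Theorem~\ref{thm:ramp} proves the first bound in (b). The second follows from $\omega\le4$ and
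\begin{equation}\label{eq:sum}
\sum_{k\ge0}\frac1{m_k}\le\frac1{\eta N}+\sum_{k\ge1}\frac1{\eta N(1+\eta)^{k-1}}\le\frac2{\eta^2N}.
\end{equation}

For the corollary, let $\kappa$ be the modulus of continuity of $F_{R^*}$. Fix $\epsilon>0$ and put $\pi_t=\mu\{|\Rh_t-R^*|>\epsilon\}$, so that $\E\pi_t\to0$. Then $\sup_x|F_{\Rh_t}(x)-F_{R^*}(x)|\le\pi_t+\kappa(\epsilon)$, and hence
\[
\|U_{\Rh_t}-U_{R^*}\|_1\le2\pi_t+2\kappa(\epsilon).
\]
It follows that $\delta(m):=\sup_{t\ge m}\E\|U_{\Rh_t}-U_{R^*}\|_1\to0$. Both $r_k$ and $r_k^*$ (defined in Theorem~\ref{thm:size}) are at most $\sqrt{2\delta(m)}$. By (b) and \eqref{eq:sum},
\[
NV\le\frac{\alpha(1-\alpha)+1/m}{1-3m/N}+\frac C{\eta^2}\,\omega\big(\sqrt{2\delta(m)}+m^{-1/4}\big).
\]
For each fixed $\eta$, the last term tends to zero. A diagonal argument gives $\eta_N\to0$ with $\eta_NN\to\infty$ along which it still does. If $\delta$ decays polynomially, $\eta_N=1/\log N$ has this property. Thus $\limsup NV\le\alpha(1-\alpha)$.

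By \eqref{eq:change} and \eqref{eq:track}, for $k\ge1$ and $t_k\le t\le t_{k+1}$,
\begin{equation}\label{eq:star}
\{\E\Phi(\phi_t;R^*)\}^{1/2}\le r_k^*+r_k+\varepsilon_{k-1}.
\end{equation}
Since $\|\phi_t-\one_{C^*}\|_1\le2\sqrt{\Phi(\phi_t;R^*)}+|M_t-p|$, the second limit in the corollary follows. Theorem~\ref{thm:lower}(a), whose proof is independent of this one, then gives $\liminf NV\ge\alpha(1-\alpha)$. \qed

\subsection{Proof of Theorem~\ref{thm:plain}}\label{pf:plain}

Write $\phi_t=\one_{\widehat C_t}$. Proposition~\ref{prop:char}(i) with $s=N$ gives the equality for $T\ge N$. For general $T$, use $\phi_T\ge\phi_{T\vee N}$ and the validity of split conformal prediction.

Put $\Phi_t=\Phi(\phi_t;\Rh_t)$, $\Phi_t^-=\Phi(\phi_t;\Rh_{t-1})$ and $\rho_t=\rho(\Rh_{t-1},\Rh_t)$. For $t\ge N$, Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:plain}
\E(M_{t+1}-M_t)^2=\E\Phi_t-\E\Phi_{t+1}^-\ge1.8\,\E\Phi_t^{3/2}.
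\end{equation}
By \eqref{eq:change} and Young's inequality,
\[
\Phi_t-\Phi_t^-\le2\rho_t\sqrt{\Phi_t}\le\tfrac23\Phi_t^{3/2}+\tfrac43\rho_t^{3/2}.
\]
Let $W_n=\E(M_n-M_N)^2$. Summing \eqref{eq:plain} over $N\le t<n$ gives
\[
W_n\le\E\Phi_N+\sum_{N<t<n}\E(\Phi_t-\Phi_t^-)
\le\E\Phi_N+\frac{W_n}{2.7}+\frac43\sum_{t>N}\E\rho_t^{3/2}.
\]
Since $\widehat C_N$ is a sublevel set of $\Rh_\ell$, \eqref{eq:change} gives $\Phi_N\le\rho(\Rh_\ell,\Rh_N)^2$. Rearranging and letting $n\to\infty$ proves the bound on $W$. Finally, $D^3\le8\Phi^{3/2}$ and \eqref{eq:plain} give
\[
\sum_{t\ge N}\E D(\phi_t;\Rh_t)^3\le8W/1.8\le5W.\qed
\]

\subsection{Proof of Theorem~\ref{thm:size}}\label{pf:size}

Write $U=U_{R^*}$. By \ref{as:size},
\[
L(\phi_t)-L(C^*)=\lambda(p)(M_t-p)+\int(\phi_t-\one\{U\le p\})(\lambda(U)-\lambda(p))\,d\mu .
\]
The first term has mean zero by exactness. The integrand in the second is nonnegative and at most $K|\phi_t-\one\{U\le p\}|\,|U-p|$. By \eqref{eq:identity}, the integral is at most $K\{\Phi(\phi_t;R^*)+(M_t-p)^2/2\}$. Take expectations and apply \eqref{eq:star}, which does not require convergence of the learner. \qed

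\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

By Proposition~\ref{prop:char}(ii), $\phi_0\equiv p$ and all increments are antisymmetric. Define the drift
\[
d_j(z)=\E[\phi_j(z)-\phi_{j-1}(z)\mid\F_{j-1}]=\int a_j(z,w)\,d\mu(w).
\]
Antisymmetry gives $M_j-M_{j-1}=\int a_j(z,Z_j)\,d\mu(z)=-d_j(Z_j)$. By orthogonality of martingale increments,
\[
\E(M_t-M_s)^2=\sum_{j=s+1}^t\E\|d_j\|_2^2 .
\]
On the other hand, $\E[\phi_t\mid\F_s]-\phi_s=\sum_{j=s+1}^t\E[d_j\mid\F_s]$. The Cauchy--Schwarz and Jensen inequalities now give \eqref{eq:speed}.

For (a), take $s=0$ and $t=N$. We have $\|\one_A-p\|_2^2=\alpha(1-\alpha)$ and
\[
\|\E\phi_N-\one_A\|_2^2\le\E\|\phi_N-\one_A\|_1\le\epsilon,
\]
so the triangle inequality applies. For (b), take $s=t_k$ and $t=t_{k+1}$. In $L^2(\Pp\otimes\mu)$, the functions $\phi_{t_k}$ and $\E[\phi_{t_{k+1}}\mid\F_{t_k}]$ are within $\sqrt\epsilon$ of $\one_{A_k}$ and $\one_{A_{k+1}}$, respectively. Apply the triangle inequality in \eqref{eq:speed} and sum over $k$. \qed

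\end{document}
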